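# Rounds versus Confidence in Detecting Some Defective Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Haddad-Zaknoon studied how many group tests are needed to detect $\ell$ of the $d$ defective items among $n$ items. Their non-adaptive algorithm for known $d$ pays $\log(1/\delta)\log(n/d)$ tests to reach failure probability $\delta$. A fully adaptive algorithm can avoid this cost. We ask how much of it can be saved with $r$ rounds, counting tests in the worst case.

When an estimate $D$ of $d$ within a factor of 4 is known and $r$ is fixed, we prove the tight bound
$$\Theta\big(\ell\log(n/D)+\log(1/\delta)\log^{1/r}(n/D)\big).$$
It holds when $16\ell\le D\le n/8$, $2\le\log(1/\delta)\le D$ and $\log\log(1/\delta)\le c_r\log^{1/r}(n/D)$, where $c_r>0$ depends only on $r$.

When $d$ is unknown, the exponent $1/r$ becomes $1/(r-1)$. For $\ell=1$, $\delta=1/n$ and fixed $r\ge2$, the tight bound is $\Theta\big(\log n\,(\log n/\log\log n)^{1/(r-1)}\big)$. For the same $\ell$ and $\delta$, reaching $O(\log n)$ tests requires $\Omega(\log\log n/\log\log\log n)$ rounds, and $O(\log\log n)$ rounds suffice. The lower bounds follow from a round elimination lemma for randomized group testing.

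## 1 Introduction

In group testing, a set $I\subseteq[n]$ of $d$ *defective* items is hidden. A *test* is a set $Q\subseteq[n]$. It is *positive* if it meets $I$ and *negative* otherwise. An *$r$-round* algorithm submits its tests in $r$ groups and sees the answers to each group before choosing the next. It *detects $\ell$ defective items* if it outputs $\ell$ distinct members of $I$.

Bshouty and Haddad-Zaknoon [4] studied this task for one round and for unlimited rounds. Suppose $d$ is known within a factor of 4 and the failure probability is $\delta$. Their one-round algorithm makes
$$O\big(\ell\log(n/d)+\log(1/\delta)\log(n/d)\big)$$
tests, and their lower bound is $\ell\log(n/d)-1$. So for constant $\delta$, additional rounds save only a constant factor. For $\ell=1$, $d=\sqrt n$ and $\delta=1/n$, however, these bounds are $O(\log^2n)$ and $\Omega(\log n)$. Binary search attains the smaller one, but takes $\log n$ rounds.

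We show that the answer in this example is $\Theta(\log^{1+1/r}n)$ for every fixed $r$. Thus each additional round helps, and no constant number of rounds matches binary search.

### 1.1 Detecting $\ell$ Defective Items in $r$ Rounds

Logarithms are in base 2, and $k=\log(1/\delta)\ge2$. We use the two settings of [4].

- **$d$ known.** The algorithm receives an integer $D$ with $D/4\le d\le4D$. We assume $16\ell\le D\le n/8$ and put $L=\log(n/D)$.
- **$d$ unknown.** The only promise is $d\ge4\ell$. We assume $\ell\le n/64$ and put $L=\log(n/\ell)$.

The algorithm must succeed with probability at least $1-\delta$ on every permitted input. Its cost is the worst-case total number of tests. Table 1 lists the results.

| | $d$ | Rounds | Tests | Conditions |
|---|---|---|---|---|
| (1) | known | fixed $r\ge1$ | $O(\ell L+kL^{1/r})$ | |
| (2) | known | fixed $r\ge1$ | $\Omega(\ell L+kL^{1/r})$ | $k\le D$, $\log k\le c_rL^{1/r}$ |
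| (3) | unknown | fixed $r\ge2$ | $O(\ell2^\beta L+k(L/\beta)^{1/(r-1)})$ | any integer $1\le\beta\le L$ |
| (4) | unknown | fixed $r\ge2$ | $\Omega(\ell L+k(L/\log k)^{1/(r-1)})$ | $\log k\le c_rL$ |
| (5) | unknown | $O(\log L)$ | $O(\ell L+k)$ | |
| (6) | unknown | at most $\frac{\log L}{3\log\log L}$ | $\Omega(L\log L)$ | $\ell=1$, $\delta=1/n$ |

*Table 1. Bounds for randomized algorithms. The constant $c_r>0$ depends only on $r$.*

- Results (1) and (2) match. The algorithm hashes a candidate set into buckets, keeps $O(\ell)$ buckets, and repeats with a finer hash. The lower bound removes rounds one at a time. Against $t$ tests, each removal divides the logarithm of the number of items by $O(rt/k)$.

- Results (3) and (4) show that not knowing $d$ costs one round in the exponent. Under the condition of (4), they match whenever $\ell L\le k^{1-\epsilon}(L/\log k)^{1/(r-1)}$ for a fixed $0<\epsilon<1$: take $\beta=\lceil\epsilon\log k\rceil$. With $\epsilon=1/(2r)$, this covers $\ell=1$ and $\delta=1/n$. In the rest of the range of (4), we leave a gap of at most a factor $O((\log k)^{1/(r-1)})$.

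- Results (5) and (6) determine, up to a factor $O(\log\log\log n)$, how many rounds are needed to detect one item with $O(\log n)$ tests and failure probability $1/n$.

The algorithms never output a non-defective item. The lower bounds allow arbitrary errors. We make no claim about running time.

### 1.2 Known Results

Ahlswede, Deppe and Lebedev [1] studied adaptive detection of some defective items. For deterministic detection of one item with unknown $d$, Katona [10] settled two rounds, and Gerbner and Vizer [6] showed that $r$ rounds take $rn^{1/r}+O(r)$ tests. Assadi, Chakrabarty and Khanna [2] proved a deterministic tradeoff for the stronger linear queries.

For one round, unknown $d$ and constant $\delta$, Bshouty [3] closed a gap in [4] by proving the bound $\Theta(\ell\log^2(n/\ell))$. Nagananda and Kim [12] studied two rounds with constant failure probability and a constant expected number of defective items. We know of no earlier lower bound beyond the counting bound for $r\ge2$ and polynomially small $\delta$. The situation differs for detecting *all* defective items: when $d$ is known, two deterministic rounds already give the optimal $O(d\log(n/d))$ tests [5].

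Several ideas below come from earlier work.

- Huang, Pettie, Zhang and Zhang [8] proved a tradeoff of the same shape as (1) and (2) for multiple equality testing in communication complexity.
- Round elimination as a general method is due to Miltersen et al. [11]. We apply it to the problem of listing a few items of which at least one is defective, called trapping in [2].
- Encoding a set by recovering its elements one after another is the method of Kapralov et al. [9]. Group tests do not allow a recovered item to be subtracted from the answers, and Lemma 6 overcomes this.
- The trimming in Lemma 8 is in the spirit of density restoration [7].
- Theorem 4 uses the observation from [3,4] that a fixed test is informative at few scales of $d$.

### 1.3 Applications

One motivation in [4] is selecting a few infected volunteers by pooled PCR tests. There a round is a machine run, and only a few runs may be affordable. Small $\delta$ also matters when detection is a subroutine and many calls must all succeed. Our bounds describe how many tests must be reserved in these situations.

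## 2 Definitions and Preliminary Results

We use Chernoff's bound in the following form. If $Z$ is a sum of independent indicators with mean $\mu$, then $\Pr[Z<\mu/2]\le e^{-\mu/8}$ and $\Pr[Z>2\mu]\le e^{-\mu/3}$.

**Lemma 1** ([4, Theorem 5]). *Let $\ell\le d\le n/2$. Detecting $\ell$ defective items with probability at least $2/3$ requires at least $\ell\log(n/d)-1$ tests, even adaptively and with $d$ known exactly.*

Taking $d=D$ or $d=4\ell$ shows that at least $\ell L/2$ tests are needed in both of our settings.

A family of tests *isolates* $x$ in a set $Z$ if some test $Q$ in it has $Q\cap Z=\{x\}$.

**Lemma 2** (selectors [5]). *For integers $1\le w\le v<M$, there is a family of $O\big(\frac{v^2}{v-w+1}\log\frac{2M}v\big)$ subsets of $[M]$ that isolates at least $w$ elements in every $v$-subset of $[M]$.*

The next lemma combines selectors with the decoding rule of [4, Section 5].

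**Lemma 3.** *For $s\ge1$, there is a deterministic one-round algorithm on $M$ items that makes $O(s\log(2+M/s))$ tests. For every defective set $P$, it outputs sets $P^-\subseteq P\subseteq P^+$. If $1\le|P|\le s$, then $|P^+|<2|P|$ and $|P^-|>|P|/2$.*

*Proof.* If $M\le4s$, test each item separately. Otherwise, use the families of Lemma 2 for all powers of two $v<4s$, with $w=v-\lfloor v/8\rfloor$. Their sizes sum to the stated bound. A nonempty set $Z$ with $|Z|\le2s$ extends to a set of one of these sizes $v$ with $v<2|Z|$. Hence fewer than $|Z|/4$ of its elements are not isolated in $Z$.

Let $P^+$ be the set of items in no negative test, and let $P^-$ be the set of items isolated in $P^+$. Then $P^-\subseteq P\subseteq P^+$.

Suppose $1\le|P|\le s$. If $|P^+|\ge2|P|$, choose $P\subseteq Z\subseteq P^+$ with $|Z|=2|P|$. Some element of $Z\setminus P$ is isolated in $Z$, so it lies in a negative test, a contradiction. Thus $|P^+|<2|P|$, and $|P^-|>3|P^+|/4>|P|/2$. ∎

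Let $V$ contain at least $2\ell$ defective items, let $\beta\ge1$ be an integer, and let $s\ge\ell$. The one-round procedure $\mathrm{Narrow}(\beta,s)$ is as follows.

1. Assign the items of $V$ independently and uniformly to $8\ell2^\beta$ buckets.
2. Run Lemma 3 with parameter $s$, treating each bucket as one item.
3. If $|P^-|\ge2\ell$, keep $2\ell$ buckets of $P^-$. Otherwise, if $|P^+|\le8\ell$, keep $P^+$. Otherwise, report *overload*.
4. If there is no overload, replace $V$ by the union of the kept buckets.

The procedure makes $O(s\beta)$ tests. The new set still contains at least $2\ell$ defective items. If $V$ contains at most $s$ defective items, there is no overload, since $|P^-|<2\ell$ then implies $|P^+|<8\ell$.

**Lemma 4.** *Assign $a$ defective items independently and uniformly to $8\ell2^\beta$ buckets, and let $x>0$. With probability at least $1-2^{-x}$, every $8\ell$ buckets together contain fewer than $8\ell+(2a+x)/\beta$ of them.*

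*Proof.* Put $b=\lceil(2a+x)/\beta\rceil$. If the conclusion fails, there are disjoint sets of $8\ell$ and $b$ defective items such that each item of the second set shares a bucket with an item of the first. There are at most $3^a$ such pairs of sets. Each has this property with probability at most $2^{-\beta b}\le2^{-2a-x}$. ∎

**Lemma 5.** *Fix $r\ge1$. Let $K\ge\ell$, and let $\beta$ be an integer with $1\le\beta\le L$. Suppose a given set $V$ has size at most $K2^L$ and contains between $2\ell$ and $\min\{K,8\ell+4K/\beta\}$ defective items. Then $r$ rounds and $O(\ell L+K(L/\beta)^{1/r})$ tests suffice to detect $\ell$ of them with probability at least $1-r4^{-K}$.*

*Proof.* Put $\beta_j=\lceil\beta(L/\beta)^{j/r}\rceil$ and $s_j=8\ell+4K/\beta_j$. In round $j<r$, run $\mathrm{Narrow}(\beta_j,s_{j-1})$, giving up if it reports overload. By Lemma 4 with $x=2K$, this leaves at most $s_j$ defective items, except with probability $4^{-K}$. The round costs $O(s_{j-1}\beta_j)=O(\ell L+K(L/\beta)^{1/r})$ tests.

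In round $r$, apply Lemma 3 to the remaining items with parameter $s_{r-1}$, and output $\ell$ items of $P^-$. Since $|V|/s_{r-1}\le L2^L$, this costs $O(s_{r-1}L)$ tests, which satisfies the same bound. ∎

## 3 Round Elimination

This section proves Lemma 9, from which both lower bounds follow.

A *list algorithm* is a deterministic algorithm that outputs a set of items. It *misses* $I$ if its output is disjoint from $I$. Let $f_s(\mathcal A)$ be the fraction of the $s$-subsets of items that $\mathcal A$ misses, and put
$$\mathrm{err}_{a,b}(\mathcal A)=\sum_{s=a}^bf_s(\mathcal A).$$

Let $\mathcal R$ be the set of injections $R:[N]\to[n]$, where $N<n$. We call the elements of $[N]$ *positions*. Given a fixed family of tests, let $Y(I)$ be its vector of answers on $I$. For $S\subseteq[N]$, the *view* of $R$ at $S$ is
$$v_S(R)=\big(Y(R(S)),\ R|_{[N]\setminus S}\big).$$

We first show that views along an increasing chain are unlikely to keep revealing new items. The point is that the whole chain of answer vectors costs only $O(t)$ bits once about half of the chain's items are given.

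**Lemma 6.** *Fix at most $t$ tests, sets $\emptyset=S_0\subset S_1\subset\dots\subset S_h\subseteq[N]$, and positions $z_j\in S_j\setminus S_{j-1}$. Let each $\Gamma_j$ map views to sets of at most $u\le n-N$ items. For uniform $R\in\mathcal R$,*
$$\Pr\big[R(z_j)\in\Gamma_j(v_{S_j}(R))\text{ for all }j\big]\le2^h8^t\Big(\frac u{n-N}\Big)^{h/2}.$$

*Proof.* Fix $R$ in the event. Call $j\in[h]$ a *hit* of a test $Q$ if $R(z_j)\in Q$. For $H\subseteq[h]$, list the hits of $Q$ in increasing order, and let $g_Q$ be the length of the longest initial segment of this list that lies in $H$.

For a uniform $H$, we have $\Pr[g_Q\ge i]\le2^{-i}$, so $\mathbf E[g_Q]\le1$. Therefore $\sum_Qg_Q>2t$ has probability less than $1/2$. Since $|H|\ge h/2$ has probability at least $1/2$, we can fix $H$ with
$$|H|\ge h/2\qquad\text{and}\qquad\sum_Qg_Q\le2t.$$

Encode $R$ by four pieces of data:

- the set $H$;
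- the numbers $g_Q$;
- the values of $R$ outside $\{z_j:j\in H\}$;
- for each $j\in H$, the rank of $R(z_j)$ in $\Gamma_j(v_{S_j}(R))$.

We decode the missing values in decreasing order of $j$. When we reach $j\in H$, all positions with unknown values lie in $S_j$. To obtain the view, it remains to find the answer of each test $Q$ on $R(S_j)$.

If a known value in $R(S_j)$ lies in $Q$, the answer is positive. Otherwise, all hits $i\le j$ belong to $H$. Then $g_Q$ equals the number of these hits plus $g'$, where $g'$ is the length of the longest initial segment in $H$ of the list of hits greater than $j$. We know $g'$, and the answer is positive exactly when $g_Q>g'$. We thus obtain the view, and the rank gives $R(z_j)$.

There are at most $2^h$ choices of $H$ and $\binom{3t}t\le8^t$ choices of the numbers $g_Q$. Given $H$, there are at most $|\mathcal R|/(n-N)^{|H|}$ choices of the known values and $u^{|H|}$ choices of ranks. The bound follows. ∎

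This gives a lower bound for one round.

**Lemma 7.** *Let $q\ge2$ and $n\ge(2q)^{10}$. Suppose a one-round list algorithm $\mathcal A$ on $[n]$ outputs at most $q$ items and makes $t\le(q\log n)/16$ tests other than $\emptyset$ and $[n]$. Then $\mathrm{err}_{q,2q}(\mathcal A)\ge2^{-2q-1}$.*

*Proof.* On nonempty inputs, the output depends only on the answers to these $t$ tests. Take $N=2q$, and suppose $\mathcal A$ misses no set $R(S)$ with $|S|>q$. Start with $S=[N]$. Remove from $S$ a position $z$ such that $R(z)$ is in the output on $R(S)$, and repeat until $q$ positions are removed. In reverse order, this is a chain as in Lemma 6 with $h=u=q$.

There are at most $(2q)^q$ removal sequences. So our supposition has probability at most
$$(4q)^q\,8^t\,(2q/n)^{q/2}\le n^{0.2q+3q/16-0.45q}=n^{-q/16}<1/2.$$
Thus, with probability at least $1/2$, some $R(S)$ with $|S|>q$ is missed. Each $R(S)$ is a uniform set of its size, and there are at most $2^{2q}$ choices of $S$. ∎

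The next lemma removes the last round of an algorithm. It restricts the algorithm to a random set of $N$ items and finds two small sets of positions, $C$ and $W$. If the input avoids $W$, then making the items at $C$ defective as well lets us resample every defective item without changing any answer. The resampled input is likely to be missed. A reliable algorithm therefore forces the input to meet $W$, and $W$ can be computed without the last round.

**Lemma 8.** *Let $r\ge2$, $N\ge3$, $n\ge N^{100}$, $t\ge\log n$ and $m=\lceil40t/\log n\rceil$. Let $\mathcal A$ be an $r$-round list algorithm on $[n]$ that makes at most $t$ tests and outputs at most $N$ items. There are $(r-1)$-round list algorithms $\mathcal A_R$ on $[N]$, one for each $R\in\mathcal R$, with these properties.*

1. *On input $A$, the algorithm $\mathcal A_R$ simulates the first $r-1$ rounds of $\mathcal A$ on $R(A)$, replacing each test $Q$ by $R^{-1}(Q)$.*
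2. *It outputs at most $m$ items.*
3. *For uniform $R$ and $1\le a\le b\le N$,*
$$\mathbf E_R[\mathrm{err}_{a,b}(\mathcal A_R)]\le N^{4m}\,\mathrm{err}_{a,b+m}(\mathcal A)+2^{-t}.$$

*Proof.* A *transcript* is a possible sequence of answers in the first $r-1$ rounds of $\mathcal A$. The transcripts form a prefix-free set, so there are at most $2^t$ of them.

Fix a transcript $\pi$. It determines the tests of all $r$ rounds, and we define $Y$ and the views using all these tests. Thus $Y(I)$ determines whether $I$ has transcript $\pi$ and, if so, the output of $\mathcal A$ on $I$. Let $U$ be the set of items in no negative test of $\pi$. Adding items of $U$ to an input with transcript $\pi$ does not change its transcript.

**Scripts and cells.** A *script* $\sigma$ is a sequence of disjoint nonempty subsets of $[N]$, called *batches*. Each batch is labelled *free* or *bound*. Let $C(\sigma)$ be the union of the bound batches. Write $\sigma B$ for $\sigma$ followed by the batch $B$.

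We define sets $G(\sigma)\subseteq\mathcal R$ by induction, starting from $G(\emptyset)=\mathcal R$. Given $\sigma$ and a new batch $B$, partition $G(\sigma)$ into classes according to the view at $C(\sigma)\cup B$. Put $\eta=1/(2N^2)$, and trim each class by this rule:

> While some $x\in U$ lies in $R(B)$ for more than an $\eta$ fraction of the remaining members $R$, take the smallest such $x$ and delete those members.

Let $\Gamma_{\sigma,B}(v)\subseteq U$ be the set of items used in trimming the class with view $v$. It is empty if there is no such class. Call the nonempty trimmed classes *cells*, and let $G(\sigma B)$ be their union. This does not depend on the label of $B$. The construction has three properties.

- **(a)** In each cell, each $x\in U$ lies in $R(B)$ for at most an $\eta$ fraction of the members.
- **(b)** A member $R$ of $G(\sigma)$ lies in $G(\sigma B)$ if and only if $R(B)$ is disjoint from $\Gamma_{\sigma,B}(v_{C(\sigma)\cup B}(R))$.
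- **(c)** $|\Gamma_{\sigma,B}(v)|\le u:=2N^3\log n$.

For (c), a class has at most $n^N$ members, and each deletion step multiplies its size by less than $e^{-\eta}$. So there are at most $1+N\ln n/\eta\le u$ steps.

**The scan.** Given $R$, start with the empty script $\sigma$ and $W=\emptyset$. For $i=1,\dots,N$, do the following.

1. If $R\in G(\sigma\{i\})$, append $\{i\}$ as a free batch. Otherwise, *mark* $i$ and add it to $W$.
2. While some nonempty $B\subseteq W$ has $R\in G(\sigma B)$, take the lexicographically first such $B$. Append it as a bound batch and remove it from $W$.
3. If $m$ positions have been marked, stop and declare *overflow*.

Throughout, $R\in G(\sigma)$, and the marked positions are $C(\sigma)\cup W$. By (b), every marked position $i$ has $R(i)\in U$.

The *record* of the scan first lists the positions in bound batches, in the order of the batches. With each it gives the iteration in which it was appended and a bit saying whether it starts a batch. It then lists the final set $W$. Every unmarked position that was scanned became a free batch in its own iteration. So the record determines $\sigma$ and $W$ at every moment, without reference to $R$ or $\pi$. The number of possible records is at most $(2N^2+N+1)^m\le N^{3m}$.

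**Claim 1.** *For uniform $R$, the scan overflows with probability at most $2^{-3t}$.*

Let $\sigma_i$, $C_i$ and $W_i$ be the values of $\sigma$, $C(\sigma)$ and $W$ at the end of iteration $i$. By step 2 and (b), every nonempty $B\subseteq W_i$ contains a position $z$ with
$$R(z)\in\Gamma_{\sigma_i,B}\big(v_{C_i\cup B}(R)\big).\tag{$*$}$$
By removing such positions one at a time and reversing the order, we can order any $P\subseteq W_i$ so that $(*)$ holds for each nonempty initial segment $B$ and its last position $z$.

Suppose overflow occurs in iteration $i^*$. Put $P_i=W_i\cap C_{i+1}$ for $i<i^*$, and $P_{i^*}=W_{i^*}$. Order each $P_i$ as above and concatenate the orders. We have $P_i\cap C_i=\emptyset$, and $C_i\cup P_i\subseteq C_{i+1}$ for $i<i^*$. Hence the sets $C_i\cup B$ form one chain as in Lemma 6, of length $h=\sum_i|P_i|\le m$.

We next show $h\ge m/2$. A marked position $i$ is absent from all the sets $P_j$ only if it entered a bound batch in iteration $i$ itself. The first batch appended in that iteration is not $\{i\}$, because step 1 has just rejected $\{i\}$ with the same script. That batch therefore meets $W_{i-1}$, so $P_{i-1}\ne\emptyset$. Thus at most $h$ marked positions are absent, and $m\le2h$.

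The record and the concatenated order determine the chain and its functions $\Gamma_j$. There are at most $N^{4m}$ choices for them. Since $n\ge N^{100}$, we have $u/(n-N)\le n^{-0.8}$. Lemma 6 bounds the probability of overflow by
$$N^{4m}2^m8^tn^{-0.2m}\le8^tn^{-0.15m}\le2^{-3t}.$$
This proves Claim 1.

**Claim 2.** *Let $\rho$ be a record without overflow, with final sets $C=C(\sigma)$ and $W$. For every $A\subseteq[N]\setminus W$,*
$$\Pr[\text{the record is }\rho\text{ and }R(A)\text{ has transcript }\pi]\le2\Pr[R(A\cup C)\text{ has transcript }\pi\text{ and }\mathcal A\text{ misses it}].$$

Let the final script be $B_1\cdots B_p$, and put $G_j=G(B_1\cdots B_j)$ and $A'=A\cup C$. The batches partition $[N]\setminus W$, and the free ones are singletons. Hence $A'$ is a union of batches.

Define operation $j$ on $\mathcal R$ as follows. If $B_j\subseteq A'$ and $R\in G_j$, replace $R$ by a uniform member of its cell in $G_j$. Otherwise, do nothing. Each operation preserves the uniform distribution on $\mathcal R$. Apply the operations in the order $p,p-1,\dots,1$.

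Start from any $R$ in the event on the left. Since $R(C)\subseteq U$, the set $R(A')$ has transcript $\pi$. Let $\Lambda$ be the output of $\mathcal A$ on it. Initially $R\in G_p$, and $G_p\subseteq\dots\subseteq G_1$, so the current injection lies in $G_j$ when operation $j$ is applied.

If $B_j\subseteq A'$, operation $j$ preserves the view at $S=C(B_1\cdots B_{j-1})\cup B_j$. Since $S\subseteq A'$ and
$$Y(R(A'))=Y(R(S))\vee Y(R(A'\setminus S)),$$
it also preserves $Y(R(A'))$. So the transcript remains $\pi$, the output remains $\Lambda$, and $R(A')$ stays inside $U$.

By (a), just after this operation $R(B_j)$ meets $\Lambda$ with probability at most $N\eta$. The operations that follow have smaller indices and do not change $R$ on $B_j$. Therefore the final set $R(A')$ meets $\Lambda$ with probability at most $N^2\eta=1/2$. A uniform initial injection gives a uniform final injection, so Claim 2 follows.

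**The new algorithm.** The algorithm $\mathcal A_R$ simulates $r-1$ rounds and obtains a transcript $\pi$. It then runs the scan for $\pi$ and $R$, which needs no tests, and outputs $W$. Properties 1 and 2 hold.

Fix $A$ with $a\le|A|\le b$. By Claim 1, the probability that the scan overflows for some transcript is at most $2^{-2t}$. Sum Claim 2 over all transcripts, and then over all records $\rho$ without overflow whose final set $W$ avoids $A$. Writing $C_\rho$ for the set $C$ of $\rho$, we get
$$\Pr_R[\mathcal A_R\text{ misses }A]\le2^{-2t}+2\sum_\rho f_{|A\cup C_\rho|}(\mathcal A)\le2^{-2t}+2N^{3m}\mathrm{err}_{a,b+m}(\mathcal A).$$
Average over the sets $A$ of each size, and sum over the at most $N$ sizes. Since $N\le2^t$ and $2N\le N^m$, property 3 follows. ∎

We now remove all rounds but the first. A test *splits* a set if it contains some, but not all, of its items.

**Lemma 9.** *Let $t$ and $N$ be integers with $t\ge k\ge40$ and $N\ge k^{10}$. Put*
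$$q=\lfloor k/8\rfloor,\qquad\lambda=\lceil1000rt/k\rceil,\qquad N^*=N^{\lambda^{r-1}},$$
*and assume $\log N^*\le t$. Let $\mathcal B$ be a randomized $r$-round algorithm on $[N^*]$ that makes at most $t$ tests. Suppose it detects one defective item with probability at least $1-2^{-k}$ whenever $q\le|I|\le3q$. Let $t_1$ be the expected number of its first-round tests that split an independent uniform $N$-subset of $[N^*]$. Then*
$$t_1>\frac{k\log N}{320}.$$

*Proof.* Cut $\mathcal B$ off before it exceeds $r$ rounds or $t$ tests on any input. Each random seed then gives a list algorithm with lists of size at most one. Its expected value of $\mathrm{err}_{q,3q}$ is at most $k2^{-k}$.

Put $N_j=N^{\lambda^{j-1}}$ and $m_j=\lceil40t/\log N_{j+1}\rceil$. For $j<r$ we have $m_j\le41t/\log N_{j+1}$, so
$$\sum_{j<r}m_j\log N_j\le41rt/\lambda\le0.041k.$$
In particular, $\sum_{j<r}m_j\le k/10\le q$ and $r\le k$.

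For $j=r-1,\dots,1$, apply Lemma 8 with an independent uniform injection $[N_j]\to[N_{j+1}]$. All lists have size at most $q\le N$, so its hypotheses hold. We obtain a random one-round list algorithm $\mathcal A$ on $[N]$ with
$$\mathbf E[\mathrm{err}_{q,2q}(\mathcal A)]\le2^{0.164k}(k2^{-k}+r2^{-t})\le2k\,2^{-0.836k}.$$

The composition of the injections is uniform and independent of the seed. So the expected number of tests of $\mathcal A$ other than $\emptyset$ and $[N]$ is $t_1$. By Markov's inequality, some outcome has at most $2t_1$ such tests and satisfies
$$\mathrm{err}_{q,2q}(\mathcal A)\le8k\,2^{-0.836k}<2^{-2q-1}.$$
Lemma 7 gives $2t_1>(q\log N)/16$, and $q\ge k/10$. ∎

## 4 Few Rounds and Known $d$

Here $L=\log(n/D)$. We begin with the upper bound, which is result (1) in Table 1.

**Theorem 1.** *Fix $r\ge1$, and let $d$ be known. A randomized $r$-round algorithm detects $\ell$ defective items with probability at least $1-\delta$ using $O(\ell L+kL^{1/r})$ tests.*

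*Proof.* Let $K=1000(\ell+k+r)$. Put each item in $V$ independently with probability $p=\min\{1,K/(8D)\}$. We claim that, except with probability $3e^{-K/256}$, the set $V$ has size at most $K2^L$ and contains between $2\ell$ and $K$ defective items. If $p=1$, this always holds. Otherwise $K/32\le pd\le K/2$ and $pn=K2^L/8$, and the claim follows from Chernoff's bound.

Give up if $|V|>K2^L$. Otherwise, apply Lemma 5 with $\beta=1$. The total failure probability is at most $3e^{-K/256}+r4^{-K}\le\delta$. ∎

The lower bound allows $r$ to grow. In it and in Theorem 4, $c_0$ is a sufficiently large absolute constant, and the constant in $\Omega$ is absolute.

**Theorem 2.** *Let $d$ be known, $k\le D$ and $(c_0r)^r\log k\le L$. Put $\tau=L$ if $r=1$, and otherwise*
$$\tau=\min\{L^{1/r},(L/\log k)^{1/(r-1)}\}.$$
*Every randomized $r$-round algorithm that detects $\ell$ defective items with probability at least $1-\delta$ makes $\Omega(\ell L+k\tau/r)$ tests.*

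*Proof.* Let $T$ be the number of tests. By Lemma 1, $T\ge\ell L/2$. Since $\tau\le L$, this settles the case $k<40$. For $k\ge40$, put
$$t=\lceil\max\{T,k,L\}\rceil,\qquad\nu=\lceil10\log k+320t/k\rceil,\qquad N=2^\nu,$$
and take $q$, $\lambda$ and $N^*$ from Lemma 9.

Suppose $\log N^*\le L$. Then $[n]$ contains $N^*$ disjoint blocks $F_1,\dots,F_{N^*}$ of size $\lfloor D/q\rfloor$. Define an algorithm $\mathcal B$ on $[N^*]$ as follows. On input $I$, it runs the given algorithm on $\bigcup_{i\in I}F_i$, simulating a test $Q$ by $\{i:F_i\cap Q\ne\emptyset\}$. It outputs the index of the block containing the first reported item, if there is one.

For $q\le|I|\le3q$, the simulated input has between $D/2$ and $3D$ defective items. So Lemma 9 applies and gives $t\ge t_1>k\nu/320\ge t$, a contradiction.

Hence $\nu\lambda^{r-1}>L$. Since $\nu\le\max\{\lambda,21\log k\}$, either $\lambda^r>L$ or $21\lambda^{r-1}\log k>L$. For $r=1$, the hypothesis excludes the second case. In all cases $\lambda\ge\tau/21$. As $\lambda\le1001rt/k$, we get
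$$t\ge\frac{k\tau}{10^5r}.\tag{$**$}$$
Finally, $t\le2T+2k$ and $\tau\ge(L/\log k)^{1/r}\ge c_0r$. For large $c_0$, the term $2k$ is at most half the right side of $(**)$. Therefore $T=\Omega(k\tau/r)$. ∎

If $\log k\le c_rL^{1/r}$ with $c_r=(c_0r)^{-r}$, then the condition on $L$ holds and $\tau=L^{1/r}$. This gives result (2). For $r=1$, it shows that the dependence on $\delta$ in [4, Theorem 11] is optimal in this range.

## 5 Few Rounds and Unknown $d$

Here $L=\log(n/\ell)$. The next algorithm spends its first round on standard nested subsampling, combined with hashing. It gives result (3).

**Theorem 3.** *Fix $r\ge2$, let $d$ be unknown, and let $\beta$ be an integer with $1\le\beta\le L$. A randomized $r$-round algorithm detects $\ell$ defective items with probability at least $1-\delta$ using $O(\ell2^\beta L+k(L/\beta)^{1/(r-1)})$ tests.*

*Proof.* Let $K=1000(\ell+k+r)$. Form sets $[n]=V_0\supseteq V_1\supseteq\dots\supseteq V_{\lceil L\rceil}$ by keeping each item independently with probability $1/2$ at each level. Independently, assign the items uniformly to $8\ell2^\beta$ buckets.

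In the first round, test the intersection of every bucket with every $V_i$. This costs $O(\ell2^\beta L)$ tests. Let $i$ be the largest level with at least $2\ell$ positive tests, and let $V$ be the union of $2\ell$ of them. If there is no such level, put $i=0$ and let $V$ be the union of all positive tests of level 0. In both cases $V$ contains at least $2\ell$ defective items.

Let $i^*$ be the smallest level with $d2^{-i^*}\le K/2$, and let $a=|I\cap V_{i^*}|$. We show that $a\le K$ and $i\ge i^*$ with high probability. Both are immediate if $i^*=0$. Otherwise, Chernoff's bound gives $K/8\le a\le K$, except with probability $2e^{-K/32}$. If these $a$ items occupy fewer than $2\ell$ buckets, then some $2\ell$ of them represent all the occupied buckets. This has probability at most $2^a8^{-(a-2\ell)}\le2^{-K/8}$. When it does not happen, $i\ge i^*$.

Now $V$ lies inside $V_{i^*}$ and inside at most $2\ell$ buckets. Apply Lemma 4 to $I\cap V_{i^*}$ with $x=2K$. Except with probability $4^{-K}$, the set $V$ contains at most $\min\{K,8\ell+4K/\beta\}$ defective items. Also $|V|\le n\le K2^L$. Apply Lemma 5 with the remaining $r-1$ rounds. The failure probabilities sum to at most $\delta/2$. ∎

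The lower bound below gives result (4).

**Theorem 4.** *Let $d$ be unknown, $r\ge2$ and $(c_0r)^r\log k\le L$. Put $\tau=(L/\log k)^{1/(r-1)}$. Every randomized $r$-round algorithm that detects $\ell$ defective items with probability at least $1-\delta$ makes $\Omega(\ell L+k\tau/r)$ tests.*

*Proof.* Define $T$ and $t$ as in Theorem 2. As there, we may assume $k\ge40$, and it suffices to prove $(**)$. Put $\nu=\lceil10\log k\rceil$ and $N=2^\nu$, and take $q$, $\lambda$ and $N^*$ from Lemma 9. If $\nu\lambda^{r-1}>L/2$, then $\lambda\ge\tau/22$, and $(**)$ follows. So assume $\log N^*\le L/2$.

Choose $j$ uniformly from $\{0,\dots,\lfloor L/2\rfloor\}$. Then choose uniformly a sequence of $N^*$ disjoint blocks of size $\ell2^j$ in $[n]$. This is possible because $N^*\ell2^j\le\ell2^L=n$. Define $\mathcal B$ from these blocks as in Theorem 2, with $j$ and the blocks as part of its random seed. Every simulated input with $|I|\ge q$ has at least $4\ell$ defective items, so Lemma 9 applies.

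Fix a nonempty first-round test $Q$ of the given algorithm. It is independent of $j$ and of the blocks. Put $y_j=\ell2^j|Q|/n$. Given $j$, a block meets $Q$ with probability at most $y_j$, and avoids $Q$ with probability at most $e^{-y_j}\le1/y_j$. So the simulated test splits a given set of $N$ indices with probability at most
$$\min\{1,Ny_j,N/y_j\}.$$

The numbers $y_j$ double at each step. Hence the terms with $y_j<1/N$ sum to at most 2, and so do the terms with $y_j>N$. There are at most $2\nu+1$ other terms. The sum over $j$ is therefore at most $2\nu+5\le3\nu$.

Averaging over $j$ and summing over the tests gives $t_1\le6t\nu/L$. Lemma 9 gives $t_1>k\nu/320$. Thus $t>kL/1920$, which implies $(**)$ because $\tau\le L$. ∎

We finish with the number of rounds needed to match the adaptive bound. The upper bound is result (5).

**Theorem 5.** *Let $d$ be unknown. A randomized algorithm with $O(\log L)$ rounds and $O(\ell L+k)$ tests detects $\ell$ defective items with probability at least $1-\delta$.*

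*Proof.* Run the first round of Theorem 3 with $\beta=1$ and $K=1000(\ell+k+2)$. Except with probability $\delta/2$, the resulting set contains $a_0$ defective items, where $2\ell\le a_0\le K$. Put
$$J=\lceil\log L\rceil,\qquad\beta_j=2^{j+2},\qquad s_j=\ell+K/(J\beta_j).$$

In stage $j=1,\dots,J$, run $\mathrm{Narrow}(\beta_j,s)$ for $s=s_j,2s_j,4s_j,\dots$ until there is no overload. Use the same bucket assignment throughout the stage. Let $a_j$ be the number of defective items left. In stage $J+1$, apply Lemma 3 to the remaining items, doubling $s$ from $s_{J+1}$ until $|P^-|\ge\ell$. Output $\ell$ items of $P^-$.

Each stage $j\le J+1$ ends at the latest when $s\ge a_{j-1}$. So it takes at most $2+a_{j-1}/s_j$ rounds and $O(\beta_j(s_j+a_{j-1}))$ tests.

For $1\le j\le J$, let $x_j=\max\{0,\beta_j(a_j-8\ell)-2a_{j-1}\}$. Conditioned on the earlier stages, Lemma 4 gives $\Pr[x_j\ge x]\le2^{-x}$, and hence $\mathbf E[2^{x_j/2}]\le2$. By Markov's inequality, $\sum_jx_j\le2J+2K$ except with probability $2^{-K}\le\delta/2$.

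Assume this bound holds, and put $y_j=\beta_j\max\{0,a_j-8\ell\}$. Then $y_0\le4K$ and
$$y_j\le2a_{j-1}+x_j\le16\ell+y_{j-1}/2+x_j.$$
Therefore $\sum_{j=0}^Jy_j=O(K+\ell J)$. Since $a_{j-1}\le8\ell+2y_{j-1}/\beta_j$, stage $j$ takes at most $10+2y_{j-1}/(\ell+K/J)$ rounds and $O(\ell\beta_j+K/J+y_{j-1})$ tests. The totals are $O(J)$ rounds and $O(\ell L+k)$ tests. The algorithm gives up before exceeding these totals, so they hold in the worst case. ∎

The corresponding lower bound is result (6).

**Theorem 6.** *Let $d$ be unknown. Every randomized algorithm that uses at most $\frac{\log\log n}{3\log\log\log n}$ rounds and detects one defective item with probability at least $1-1/n$ makes $\Omega(\log n\log\log n)$ tests.*

*Proof.* Here $k=L=\log n$. By adding empty rounds, we may take $r=\lfloor\log L/(3\log\log L)\rfloor$. For large $n$, we have $r\ge2$ and $(c_0r)^r\le(\log L)^r\le L^{1/3}$, so Theorem 4 applies. Moreover, $\tau\ge(L^{2/3})^{1/r}\ge\log^2L$. Hence $k\tau/r\ge L\log L$. ∎
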